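\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sset}{\mathcal S}
\newcommand{\aset}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\title{Realisability Is Not Enough:\\ Convergence and Cycling of Monte Carlo Exploring Starts\\ with Linear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Initial-visit Monte Carlo Exploring Starts (MCES) converges on a table once its updates are equalised across the actions of each state. We ask whether this guarantee survives linear function approximation with shared state features and one weight vector per action. We consider finite discounted MDPs in which the features represent the action values of every policy, up to a state-dependent offset.

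For a fixed start distribution, the answer depends on the second-moment matrix of the features. If every feature vector is an eigenvector of this matrix, the greedy policy is almost surely optimal from some time on. If the feature vectors that are not eigenvectors span at least three dimensions, then for every discount factor close to one there is such an MDP on which MCES, run from zero weights with small learning rates, oscillates forever with high probability. A span of dimension one is impossible, and dimension two is left open.

We obtain two exact characterisations in feature dimension $d\ge3$. For at least $d+3$ feature vectors in general position, MCES converges on all these MDPs if and only if the features are whitened. For arbitrary features, it does so under every positive start distribution if and only if the features form a weighted state aggregation. Failure needs no approximation error, bootstrapping or biased sampling: adding one bias weight per action to a three-state table already causes it. Finally, a randomised whitening step, which uses additional draws of start states, restores convergence under unknown and changing start distributions that cover the feature space.
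\end{abstract}

\section{Introduction}

Consider a finite Markov decision process (MDP) with states $\sset$, actions $\aset=\{0,\dots,m-1\}$ where $m\ge2$, and discount factor $\gamma\in(0,1)$. Action $a$ in state $s$ yields a bounded reward with mean $r(s,a)$ and leads to $s'$ with probability $p(s'|s,a)$. Any missing probability ends the episode. We write $v_\pi$ and $q_\pi$ for the state and action values of a deterministic policy $\pi$, and $v_*$ and $q_*$ for their optimal counterparts.

When $\sset$ is large, action values cannot be stored in a table. The standard linear substitute gives each state a feature vector $\psi_s\in\R^d$ and each action a weight vector:
\[
q_k(s,a)=\psi_s^\top\theta_k(a).
\]
This covers tile coding, radial basis functions, and the output layer of a network with frozen hidden layers. We take the feature vectors to be non-zero. Weights orthogonal to all of them play no role, so we also assume that they span $\R^d$.

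At iteration $k$, Monte Carlo Exploring Starts (MCES) selects a policy $\pi_k$ that is greedy for $q_k$, with ties broken in any way. It draws a start state $s_k\sim f$ and a first action $a_k\sim g_k(\cdot|s_k)$, follows $\pi_k$ thereafter, and observes the discounted return $\tilde q_k$. It then changes only the weights of $a_k$:
\begin{equation}\label{eq:update}
\theta_{k+1}(a_k)=\theta_k(a_k)+\frac{\alpha_k}{g_k(a_k|s_k)}\,\psi_{s_k}\big(\tilde q_k-q_k(s_k,a_k)\big).
\end{equation}
With one-hot features, this is the normalised initial-visit rule of Oliviers and Vinnicombe~\cite{OV}. With uniform first actions, it is ordinary gradient Monte Carlo control~\cite{SB} applied to the first pair of each episode. We assume the following.
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Realisable MDP.} For every $\pi$ there are weights $\theta_\pi$ and offsets $c_\pi$ with
\[
q_\pi(s,a)=\psi_s^\top\theta_\pi(a)+c_\pi(s)\qquad\forall\,s,a.
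\]
The offsets do not affect which actions are greedy. The MDP is \emph{exactly realisable} if they can be taken to be zero, as is automatic for linearly independent features.
\item \textbf{Exploring starts.} The distribution $f$ is fixed and positive. The distributions $g_k$ may depend on the past, and $g_k(a|s)\ge g_{\min}>0$.
\item \textbf{Robbins--Monro learning rates.} The $\alpha_k>0$ are deterministic, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{enumerate}

We call the pair $(\psi,f)$ \emph{reliable} if, whenever (1)--(3) hold and whatever the initial weights, $\pi_k$ is almost surely optimal for all large $k$. We say that MCES \emph{cycles} on an MDP from $\theta^\circ$ if there is a constant $c_0$, independent of the learning rates, with the following property. For every $\theta_0$ in a neighbourhood of $\theta^\circ$, with probability at least $1-c_0\sum_k\alpha_k^2$, the weights do not converge and
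\[
\liminf_{n\to\infty}\frac{\sum_{k<n}\alpha_k\one\{\pi_k\text{ is suboptimal}\}}{\sum_{k<n}\alpha_k}>0 .
\]
For $\alpha_k=1/(k+K)$ this probability is $1-O(1/K)$, so cycling excludes reliability.

Oliviers and Vinnicombe prove that their rule converges on a table without any knowledge of the start-state distribution. They propose it for problems large enough to need function approximation, although their theorem is tabular. The extension looks plausible under (1): for a fixed policy, \eqref{eq:update} learns the exact differences between action values, and policy iteration with these differences is exact. We show that the extension fails for almost every choice of features with $d\ge3$, and we identify when it holds.

\subsection{Previous work}

Tsitsiklis~\cite{Ts} proved convergence of tabular Monte Carlo control under uniform updates. Oliviers and Vinnicombe~\cite{OV,OV2} showed that uniformity within each state suffices, and gave counterexamples in which the start distribution reacts to the current estimate. Chen~\cite{Chen} certified by computer an attracting cycle of a tabular state-value recursion with non-uniform starts. Our passage from a deterministic cycle to the sampled algorithm follows the same plan as that paper, within the framework of~\cite{BHS,FR}.

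Policy oscillation caused by approximation error is classical~\cite{BT,Gordon,YS}, and aggregation is known to prevent it in approximate policy iteration~\cite{Be}. Representing $q_*$ is also known to be insufficient for linear Q-learning with policy-dependent sampling~\cite{GT,MM}. Those results exhibit particular bad problems. Here every policy is representable, returns are unbiased, sampling is fixed, and the features are given in advance. We know of no earlier counterexample under these conditions, nor of a characterisation of the features that preserve convergence.

Our cycles are relay oscillations in the sense of control theory~\cite{As}. Our fix uses the natural-gradient direction~\cite{Ka}, whose connection with optimistic policy iteration is described by Wagner~\cite{Wa}. We estimate that direction by a randomly stopped form of the matrix geometric resampling of Neu and Olkhovskaya~\cite{NO}.

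\subsection{Contributions}

First, we give a deterministic three-state MDP on which a table with a shared bias cycles under uniform starts. Second, we give an eigenvector criterion that decides whether $(\psi,f)$ is reliable, apart from one two-dimensional case. For $d\ge3$, it shows that whitening is necessary and sufficient for $d+3$ or more feature vectors in general position. Third, we prove for $d\ge3$ that weighted state aggregations are the only features reliable for every $f$. Fourth, we restore convergence on realisable MDPs for all features, provided additional start states can be drawn and they cover the feature space. No proof relies on simulation or computer assistance.

\section{Counterexample for normalised MCES with a shared bias}\label{sec:example}

Take three states and two actions. States 1 and 2 lead to themselves under both actions. Action 1 earns reward one in state 1, action 0 earns reward one in state 2, and all other rewards are zero. In state 3, action 1 leads to state 1 and action 0 leads to state 2. Let $f$ be uniform and let $\psi_s=(e_s,1)$, where $e_s$ is the $s$th unit vector of $\R^3$. The estimate is thus a full table plus one bias per action, and every MDP is exactly realisable.

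\begin{proposition}\label{prop:example}
Let $\gamma\ge0.95$ and $0<c\le1$. On this MDP, MCES cycles from the weights in which the bias of action 1 equals $c$ and all other entries are zero.
\end{proposition}

\begin{proof}
Let $y_s=q(s,1)-q(s,0)$ and $\Gamma=\gamma/(1-\gamma)\ge19$. After rescaling time, the mean-field dynamics are
\[
\dot y=(I+\one\one^\top)(\Delta-y),\qquad
\Delta=\big(1,\,-1,\,\Gamma(\one\{y_1>0\}+\one\{y_2>0\}-1)\big).
\]
The matrix has eigenvalues 1 and 4, and $D=y_1-y_2$ satisfies $\dot D=2-D$. Whenever $y_1$ or $y_2$ crosses zero, both $\dot y_1$ and $\dot y_2$ jump by $\Gamma$ in the direction of the crossing.

Let $G$ be the set of points with $y_1=0$ and $|D-2|<\frac12$ at which the velocity $\dot y_1$ on the side $y_1<0$ lies in $(0,1)$. Start in the closure of $G$ and follow the dynamics of the side $y_1>0$. The initial velocity is some $V\ge19$, and
\[
y_1(t)=1+\tfrac{V-4}{3}e^{-t}-\tfrac{V-1}{3}e^{-4t}.
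\]
This expression has derivative greater than 3 on $[0,\log\frac43]$ and exceeds $\frac52$ at $\log\frac43$. Since $D\le\frac52$ and $|\dot D|\le\frac12$, the gap $y_2=y_1-D$ crosses zero upwards in this interval. Measuring time from that crossing,
\begin{equation}\label{eq:y2}
y_2(t)=-1+Ae^{-t}-Be^{-4t}\qquad\text{with }A,B>0.
\end{equation}
So $y_2$ rises and then falls towards $-1$. It returns to zero once, with speed $1-3Be^{-4t}\in(0,1)$, and $y_1=y_2+D$ stays positive until then.

The solution is now in the image of $G$ under $(y_1,y_2,y_3)\mapsto(-y_2,-y_1,-y_3)$. This map is a symmetry of the dynamics, so the solution next returns to $G$. The return point depends continuously on the starting point in the closure of $G$. Hence all returns lie in a compact subset of $G$.

The given weights correspond to $y=(c,c,c)$. From there \eqref{eq:y2} holds with $A=\Gamma/3+1$ and $B=\Gamma/3-c$, so $y_2>0$ on $[0,\log4]$. When $y_2$ vanishes, $D=2(1-e^{-t})$ lies in $(\frac32,2)$. The solution therefore reaches the mirror image of $G$, and then $G$. Lemma~\ref{lem:trap} in Appendix~\ref{app:trap} transfers this behaviour to the sampled algorithm.
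\end{proof}

The mechanism is an overshoot. Correcting the action in state 1 greatly increases the return of action 1 in state 3. The shared bias passes part of this increase to state 2, where action 1 is wrong. Correcting state 2 then spoils state 1 in the same way. This happens although, in both states, the rewarded action is better by exactly one under every policy.

A small discount factor gives no general protection. For any $\gamma\in(0,1)$, multiply $\psi_3$ by $\rho=\Gamma/19$ and take $f$ proportional to $(1,1,\rho^{-2})$. Up to a change of time scale, the mean-field dynamics of $\theta(1)-\theta(0)$ are those above with $\Gamma=19$, so MCES still cycles.

\section{Characterisation of reliable features}

Define
\[
\Lambda=\sum_sf(s)\,\psi_s\psi_s^\top,\qquad
L=\spn\{\psi_s:\psi_s\text{ is not an eigenvector of }\Lambda\}.
\]
The matrix $\Lambda$ is positive definite. If $\psi_s$ is an eigenvector, then $\psi_s\psi_s^\top$ commutes with $\Lambda$. The sum of the remaining terms of $\Lambda$ therefore commutes with $\Lambda$ too, and its range $L$ is invariant under $\Lambda$. In particular, $\dim L\neq1$.

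\begin{theorem}\label{thm:main}
Fix the features and a positive start distribution $f$.
\begin{enumerate}[label=(\alph*)]
\item If $\dim L=0$, then $(\psi,f)$ is reliable. Moreover, under (1)--(3), almost surely $q_k(s,a)-q_k(s,a')\to q_*(s,a)-q_*(s,a')$ for all $s,a,a'$.
\item If $\dim L\ge3$, then for every $\gamma$ sufficiently close to one there is a realisable MDP on $\sset\times\aset$ on which MCES cycles from zero weights. On the cycling event, some state of optimal value $1/(1-\gamma)$ has value zero under $\pi_k$ infinitely often.
\end{enumerate}
\end{theorem}

The complete proof is given in Appendices~\ref{app:positive} and~\ref{app:negative}.

\begin{proof}[Proof sketch]
The mean-field dynamics are $\dot\theta(a)=\Lambda(\theta_\pi(a)-\theta(a))$.

\emph{Step 1. One time scale per state gives policy improvement.}
If $\Lambda\psi_s=\kappa_s\psi_s$, the estimates in state $s$ move straight towards their own targets at rate $\kappa_s$. The features then couple the states only through the noise. We show that, in the small-step limit, every tie is resolved in favour of the best policy among those tied, however the noise is correlated.

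\emph{Step 2. Several time scales let other states interfere.}
Suppose that a policy change moves the target by a vector $b\perp\psi_s$. This leaves the true action gap in $s$ unchanged, but adds the transient $-\psi_s^\top e^{-\Lambda t}b$ to the estimated gap. The transient vanishes for all such $b$ exactly when $\psi_s$ is an eigenvector. Otherwise it can be made of order $1/(1-\gamma)$ while the true gap equals one. With three dimensions available, either one state's transient changes sign, or two states trigger each other as in Section~\ref{sec:example}.
\end{proof}

\begin{corollary}\label{cor}
Let $d\ge3$ and fix a positive $f$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $|\sset|\ge d+3$ and that any $d$ feature vectors are linearly independent. Then $(\psi,f)$ is reliable if and only if the features are whitened, meaning that $\Lambda$ is a multiple of the identity.
\item Suppose that $\psi_s^\top\psi_{s'}\ge0$ for all $s,s'$, and that the graph joining states with positive inner product is connected. Then $(\psi,f)$ is not reliable.
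\item Let $|\sset|\ge d$. For Lebesgue-almost every choice of features, $(\psi,f)$ is not reliable. For almost every choice with positive entries, the MDP of Theorem~\ref{thm:main}(b) can be taken exactly realisable.
\end{enumerate}
\end{corollary}

In policy evaluation, the condition number of $\Lambda$ affects only the speed of convergence. By (a), an arbitrarily small departure from one can destroy convergence in control. Part (b) applies to overlapping tile codings, Gaussian radial basis functions, and frozen ReLU layers with a bias.

The attraction of the normalised rule is that $f$ need not be known. The next theorem determines which features retain that property.

\begin{theorem}\label{thm:aggregation}
Let $d\ge3$. The pair $(\psi,f)$ is reliable for every positive $f$ if and only if any two feature vectors are parallel or orthogonal. Otherwise MCES cycles for some fixed positive $f$, some realisable MDP and some initial weights.
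\end{theorem}

The condition says that, in a suitable orthonormal basis, each state activates a single feature. This is a weighted state aggregation. Both results are proved in Appendix~\ref{app:consequences}, which also shows that MCES can cycle when $\dim L=2$.

\section{Fix for MCES with arbitrary features}

Theorem~\ref{thm:main} suggests replacing $\psi_{s_k}$ in \eqref{eq:update} by $\Lambda^{-1}\psi_{s_k}$. As in~\cite{OV}, we now allow an unknown start distribution $f_k$ that may change at every step. A running estimate of its second-moment matrix $\Lambda_k$ could then be out of date. We use fresh draws from $f_k$, for which no episode is simulated.

Scale the features so that $|\psi_s|\le1$. Set $u_0=\psi_{s_k}$ and repeat for $j=1,2,\dots$:
\begin{enumerate}
\item Draw $x\sim f_k$ independently and compute $\hat u=u_{j-1}-\psi_x(\psi_x^\top u_{j-1})$.
\item With probability $\rho=|\hat u|/|u_{j-1}|$, set $u_j=\hat u/\rho$. Otherwise set $u_j$ and all later terms to zero and stop.
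\end{enumerate}
With $h_k=\sum_{j\ge0}u_j$, update
\begin{equation}\label{eq:fix}
\theta_{k+1}(a_k)=\theta_k(a_k)+\frac{\alpha_k}{g_k(a_k|s_k)}\,h_k\big(\tilde q_k-q_k(s_k,a_k)\big).
\end{equation}
Each draw costs $O(d)$ operations, and no matrix is stored.

\begin{theorem}\label{thm:fix}
Assume (1), (3), $g_k\ge g_{\min}>0$ and $|\psi_s|\le1$. Let $f_k$ depend on the past in any way, subject to $\Lambda_k\succeq\mu I$ for some constant $\mu>0$, which need not be known. Under \eqref{eq:fix}, $\pi_k$ is almost surely optimal for all large $k$. The expected number of additional draws per episode is at most $2/\mu$.
\end{theorem}

The proof is given in Appendix~\ref{app:positive}. The starts must cover the feature space, but they need not cover the state space.

\section{Conclusion}

Equalising updates across actions makes tabular MCES converge. This guarantee does not extend to shared linear features, even when every policy is representable. For $d\ge3$ and an unknown start distribution, it extends only to weighted state aggregation. For a given start distribution and $d+3$ or more feature vectors in general position, it extends exactly when the features are whitened. Whitening each update recovers it for all features.

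Three questions remain. We have not classified the pairs $(\psi,f)$ with $\dim L=2$. We have not determined the smallest discount factor at which given features fail. Finally, our results concern fixed features, and we do not know whether training the features can remove the cycles.

\begin{thebibliography}{99}
\bibitem{OV} O.~Oliviers and G.~Vinnicombe. Exploring starts are not enough: Counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.
\bibitem{SB} R.~S.~Sutton and A.~G.~Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.
\bibitem{Ts} J.~N.~Tsitsiklis. On the convergence of optimistic policy iteration. \emph{JMLR}, 3:59--72, 2002.
\bibitem{OV2} O.~Oliviers and G.~Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: Beyond uniform state-action updates. arXiv:2606.10580, 2026.
\bibitem{Chen} Y.~Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: A certified counterexample. arXiv:2606.15978, 2026.
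\bibitem{BHS} M.~Bena\"im, J.~Hofbauer and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44:328--348, 2005.
\bibitem{FR} M.~Faure and G.~Roth. Stochastic approximations of set-valued dynamical systems: Convergence with positive probability to an attractor. \emph{Math. Oper. Res.}, 35:624--640, 2010.
\bibitem{BT} D.~P.~Bertsekas and J.~N.~Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem{Gordon} G.~J.~Gordon. Chattering in SARSA($\lambda$). Technical report, Carnegie Mellon University, 1996.
\bibitem{YS} K.~Young and R.~S.~Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.
\bibitem{Be} D.~P.~Bertsekas. Feature-based aggregation and deep reinforcement learning: A survey and some new implementations. arXiv:1804.04577, 2018.
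\bibitem{GT} A.~Gopalan and G.~Thoppe. Does DQN learn? arXiv:2205.13617.
\bibitem{MM} P.~Mehta and S.~Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.
\bibitem{As} K.~J.~\AA str\"om. Oscillations in systems with relay feedback. In \emph{Adaptive Control, Filtering, and Signal Processing}. Springer, 1995.
\bibitem{Ka} S.~Kakade. A natural policy gradient. In \emph{NIPS}, 2001.
\bibitem{Wa} P.~Wagner. Optimistic policy iteration and natural actor-critic: A unifying view and a non-optimality result. In \emph{NIPS}, 2013.
\bibitem{NO} G.~Neu and J.~Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. In \emph{COLT}, 2020.
\end{thebibliography}

\appendix

\section{From mean-field cycles to sampled cycles}\label{app:trap}

\subsection{Noise}

Let $\mathcal F_k$ contain the history up to the choice of $\pi_k$ and $g_k$. In a realisable MDP, the least-squares fit $\Lambda^{-1}\sum_sf(s)\psi_sq_\pi(s,a)$ differs from $\theta_\pi(a)$ by a vector independent of $a$. After changing $c_\pi$, we may take $\theta_\pi$ to be this fit. Then \eqref{eq:update} reads, for every $a$,
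\begin{equation}\label{eq:sa}
\theta_{k+1}(a)=\theta_k(a)+\alpha_k\Big(\Lambda\big(\theta_{\pi_k}(a)-\theta_k(a)\big)+w_k(a)\Big).
\end{equation}
Returns are unbiased and bounded, and $g_k\ge g_{\min}$. Hence $\E[w_k|\mathcal F_k]=0$ and $\E[|w_k|^2|\mathcal F_k]\le c(1+|\theta_k|^2)$.

\begin{lemma}\label{lem:noise}
We have $\sup_k\E|w_k|^2<\infty$. There is $\bar\alpha>0$ such that the bound is uniform over bounded initial weights and all learning rates with $\sup_k\alpha_k\le\bar\alpha$.
\end{lemma}

\begin{proof}
Let $\mu$ be the smallest eigenvalue of $\Lambda$. The targets in \eqref{eq:sa} are bounded, so expanding the square and using Young's inequality gives
\[
\E|\theta_{k+1}|^2\le(1-\mu\alpha_k+c'\alpha_k^2)\,\E|\theta_k|^2+c'(\alpha_k+\alpha_k^2).
\]
If $\alpha_k\le\bar\alpha:=\min\{1,1/\mu,\mu/(2c')\}$, the right side is at most $\max\{\E|\theta_k|^2,4c'/\mu\}$. Only finitely many $\alpha_k$ exceed $\bar\alpha$.
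\end{proof}

\subsection{Traps}

In all our counterexamples, the actions $a\ge2$ are copies of action 0, and we identify them with it when describing policies. Moreover, $q_\pi$ depends only on the actions of $\pi$ in one or two \emph{core} states. Put $z=\theta(1)-\theta(0)$ and $z_\pi=\theta_\pi(1)-\theta_\pi(0)$. A \emph{solution} is an absolutely continuous path on $[0,\infty)$ with
\begin{equation}\label{eq:di}
\dot z\in\operatorname{conv}\{\Lambda(z_\pi-z):\pi\text{ is greedy for }z\}
\end{equation}
almost everywhere. Here a greedy policy has $\pi(s)=1$ if $\psi_s^\top z>0$, and $\pi(s)=0$ if $\psi_s^\top z<0$.

A point is a \emph{regular crossing} if exactly one core gap $\psi_s^\top z$ vanishes there, and the two adjacent vector fields give this gap non-zero derivatives of the same sign. Solutions pass through a regular crossing transversally and in a unique way. A \emph{trap} at a core state $s$ is a relatively open subset $G$ of $\{\psi_s^\top z=0\}$ such that
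\begin{itemize}
\item every point of $G$ is a regular crossing, and
\item there is a compact $C\subset G$ that every solution starting in $G$ meets at a positive time.
\end{itemize}

\begin{lemma}\label{lem:trap}
Suppose that $G$ is a trap at $s$, that one of the actions $0,1$ is suboptimal in $s$, and that every solution from $z^\circ$ meets $G$. Then MCES cycles from the weights with $\theta(1)=z^\circ$ and $\theta(a)=0$ for $a\ne1$.
\end{lemma}

\begin{proof}
Call $z_{k+1}=z_k+\alpha_k\Lambda(z_{\pi_k}-z_k)+\xi_k$ an \emph{$\eta$-sequence} if $\sum_k\alpha_k=\infty$, all $\alpha_k\le\eta$, all partial sums of the $\xi_k$ have norm at most $\eta$, and $\pi_k$ is greedy in every state $x$ with $|\psi_x^\top z_k|>\eta$. Place $z_k$ at time $\sum_{j<k}\alpha_j$.

We use the standard compactness property of \eqref{eq:di}. Any family of $\eta_n$-sequences with $\eta_n\to0$ and bounded starting points has a subsequence converging locally uniformly to a solution. The same holds for a family of solutions. To see this, apply Arzel\`a--Ascoli to the paths and weak-$*$ compactness to the indicators of the policies in use. A policy that is not greedy for the limit at time $t$ is unused near $t$ for large $n$.

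\emph{Step 1. A neighbourhood whose solutions all return.}
The set of times at which a solution lies in $C$ is closed and has no largest element. So a solution that meets $G$ meets $C$ at arbitrarily late times. If a solution crosses $G$ at a positive time, so does every continuous path sufficiently close to it. By compactness, $C\cup\{z^\circ\}$ therefore has a compact neighbourhood $N$ from which every solution meets $G$. Every solution from $N$ thus spends positive time on each side of the hyperplane, and afterwards lies in the interior of $N$ at a time greater than one.

\emph{Step 2. Small perturbations also return.}
There is $\eta>0$ with the following property. Every $\eta$-sequence starting in $N$ spends time at least $\eta$ in each of $\{\psi_s^\top z>\eta\}$ and $\{\psi_s^\top z<-\eta\}$, and afterwards lies in $N$ at a time in $[1,1/\eta]$. Otherwise, violating sequences with $\eta\to0$ would have a limit contradicting Step 1.

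Suppose that $z_0\in N$ and that every tail of $(z_k)$ is an $\eta$-sequence. Applying this property repeatedly shows that $z_k$ does not converge, and that each of the two actions is used in $s$ for a positive fraction of the time.

\emph{Step 3. The sampled perturbations are small.}
Fix a small $\eta'>0$. By enlarging $c_0$, we may assume that all $\alpha_k\le\min\{\eta,\bar\alpha,1/\|\Lambda\|\}$, since the claim is otherwise vacuous. By Lemma~\ref{lem:noise} and Doob's inequality, the event
\[
\sup_n\Big|\sum_{k<n}\alpha_kw_k\Big|\le\eta'
\]
has probability at least $1-c_0\sum_k\alpha_k^2$.

For $a\ge2$, the difference $\theta_k(a)-\theta_k(0)$ obeys \eqref{eq:sa} with target zero. After subtracting its cumulative noise, each of its eigencoordinates is updated by a convex combination of itself and minus that noise. On the event above, the difference thus remains $O(\eta')$ if it starts so. For $\eta'$ small enough and $\theta_0$ close enough to the stated weights, $z_0\in N$ and every tail of $(z_k)$ is an $\eta$-sequence. Step 2 completes the proof.
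\end{proof}

\section{Proofs of Theorems~\ref{thm:main}(a) and~\ref{thm:fix}}\label{app:positive}

The tabular theorem of~\cite{OV} concerns noise that affects one entry at a time. With features, each sample can perturb all states, so we need a version for general perturbations. Its proof applies the Bellman-residual argument of~\cite{Ts} over short time intervals, and so recovers the monotone policy improvement of~\cite{OV,OV2}.

\begin{lemma}\label{lem:tabular}
Let $\kappa_s>0$, $0<\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Suppose that $\pi_k$ is greedy for $x_k\in\R^{\sset\times\aset}$ and
\[
x_{k+1}(s,a)=x_k(s,a)+\alpha_k\kappa_s\big(q_{\pi_k}(s,a)-x_k(s,a)\big)+\xi_k(s,a).
\]
If the series $\sum_k\xi_k(s,a)$ and $\sum_k\xi_k(s,\pi_k(s))$ converge for all $s,a$, then $x_k\to q_*$.
\end{lemma}

\begin{proof}
Write $(HV)(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s')$ and $(T_\pi V)(s)=(HV)(s,\pi(s))$. Norms in this proof are maximum norms.

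\emph{Step 1. Limit paths.}
After subtracting the bounded partial sums of $\xi_k$, the recursion is eventually a convex combination with bounded targets. So $(x_k)$ is bounded. Place $x_k$ at time $\sum_{j<k}\alpha_j$ and shift time by any sequence tending to infinity. Along a subsequence, the paths converge locally uniformly to a Lipschitz path $x(t)$, and the policy indicators converge weak-$*$ to weights $\lambda_\pi(t)$. For almost every $t$, these weights are supported on policies greedy for $x(t)$. With $V(t)=\sum_\pi\lambda_\pi(t)v_\pi$,
\begin{equation}\label{eq:limit}
\dot x(t,s,a)=\kappa_s\big((HV(t))(s,a)-x(t,s,a)\big).
\end{equation}
Let $M(t,s)=\max_ax(t,s,a)$. We have $\max_ax_{k+1}(s,a)\ge x_{k+1}(s,\pi_k(s))$ and $q_{\pi_k}(s,\pi_k(s))=v_{\pi_k}(s)$. Summing over $k$ and using the second convergent series gives
\begin{equation}\label{eq:max}
M(t_2,s)-M(t_1,s)\ge\kappa_s\int_{t_1}^{t_2}\big(V(t,s)-M(t,s)\big)\,dt\qquad\forall\,t_1<t_2.
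\end{equation}

\emph{Step 2. Ties are resolved optimally.}
Let $U(t)$ be the optimal value function of the MDP restricted to the actions greedy for $x(t)$. Fix $t_0$ and let $T^\circ$ be the optimal Bellman operator of the restricted MDP at $t_0$. Put
\[
\bar V_\tau=\frac1\tau\int_{t_0}^{t_0+\tau}V(t)\,dt,\qquad E(\tau)=\|U(t_0)-\bar V_\tau\|.
\]
For every action $a$ greedy in $s$ at $t_0$, equation \eqref{eq:limit} gives
\[
x(t_0+\tau,s,a)=M(t_0,s)+\kappa_s\tau\big((H\bar V_\tau)(s,a)-M(t_0,s)\big)+O(\tau^2).
\]
Let $\pi$ be greedy at $t_0+\tau$. For small $\tau$ it is also greedy at $t_0$. Compare this expansion for $a=\pi(s)$ with the expansions for the other tied actions, and then with \eqref{eq:max}. This yields
\[
T_\pi\bar V_\tau\ge T^\circ\bar V_\tau-O(\tau),\qquad T_\pi\bar V_\tau\ge\bar V_\tau-O(\tau).
\]
With $P_\pi$ the transition matrix of $\pi$, the second inequality implies
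\[
v_\pi-T_\pi\bar V_\tau=\sum_{j\ge1}(\gamma P_\pi)^j(T_\pi\bar V_\tau-\bar V_\tau)\ge-O(\tau).
\]
Since $T^\circ$ is a $\gamma$-contraction with fixed point $U(t_0)$, the first inequality now gives
\begin{equation}\label{eq:local}
0\le U(t_0)-v_\pi\le\gamma E(\tau)+O(\tau).
\end{equation}
Averaging over policies and time, $E(\tau)\le\frac\gamma\tau\int_0^\tau E+O(\tau)$. As $E$ is bounded and $\gamma<1$, it follows that $E(\tau)\to0$ as $\tau\downarrow0$. There are finitely many policies. So by \eqref{eq:local}, for all small $\tau>0$, every policy greedy at $t_0+\tau$ has value exactly $U(t_0)$.

\emph{Step 3. Values improve monotonically.}
By Step 2, $U$ is constant on some interval $[t_0,t_0+\tau)$ for every $t_0$. Also $U(t)\le U(t_0)$ for all $t$ near $t_0$, because every action greedy at such a time is greedy at $t_0$. These two facts make $U$ non-decreasing: the inequality $U(t)\ge U(t_0)$ passes to limits from the left and always extends to the right. Step 2 also shows that, outside a countable set of times, all greedy policies have value $U(t)$. Thus $V=U$ almost everywhere.

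Consider an interval on which $U(t)$ is a constant $U\ne v_*$. There is a pair with $\Delta:=(HU)(s,a)-U(s)>0$. At each time in the interval, some greedy policy $\pi$ has $v_\pi=U$, and so $(HU)(s,\pi(s))=U(s)$. This forces $\|x(t)-HU\|\ge\Delta/2$. But by \eqref{eq:limit}, $x(t)$ approaches $HU$ exponentially. The interval therefore has bounded length.

Since $U$ takes finitely many values, $U(t)=v_*$ after a time that is bounded uniformly over all limit paths. By \eqref{eq:limit}, $x(t)\to q_*$ uniformly over these paths. For every $T$, each accumulation point of $(x_k)$ equals $x(T)$ for some limit path. Hence $x_k\to q_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\Lambda\psi_s=\kappa_s\psi_s$. Define offsets by $\hat c_0=0$ and
\[
\hat c_{k+1}(s)=\hat c_k(s)+\alpha_k\kappa_s\big(c_{\pi_k}(s)-\hat c_k(s)\big).
\]
By \eqref{eq:sa}, $x_k(s,a)=q_k(s,a)+\hat c_k(s)$ satisfies the recursion of Lemma~\ref{lem:tabular} with $\xi_k(s,a)=\alpha_k\psi_s^\top w_k(a)$. The policy $\pi_k$ is greedy for $x_k$ and is $\mathcal F_k$-measurable. By Lemma~\ref{lem:noise}, both series in Lemma~\ref{lem:tabular} are martingales bounded in $L^2$, so they converge almost surely. Hence $x_k\to q_*$, which gives both claims.
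\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
Include $f_k$ in $\mathcal F_k$, and condition on $\mathcal F_k$ and $s_k$. Since $|\psi_x|\le1$,
\[
|\hat u|^2\le|u_{j-1}|^2-(\psi_x^\top u_{j-1})^2.
\]
Thus $\rho\le1$, and by Jensen's inequality each round continues with conditional probability at most $\sqrt{1-\mu}$. The number $N$ of draws is therefore dominated by a geometric variable, and $\E N\le(1-\sqrt{1-\mu})^{-1}\le2/\mu$. Each non-zero $u_j$ has norm $|u_0|\le1$, so $|h_k|\le N$ has a uniformly bounded second moment. Moreover $\E[u_j|u_{j-1}]=(I-\Lambda_k)u_{j-1}$, whence
\[
\E h_k=\sum_{j\ge0}(I-\Lambda_k)^j\psi_{s_k}=\Lambda_k^{-1}\psi_{s_k}.
\]

The vector $h_k$ is conditionally independent of $a_k$ and of the episode. So \eqref{eq:fix} has the form
\[
\theta_{k+1}(a)=\theta_k(a)+\alpha_k\big(\theta_{\pi_k}(a)+b_k-\theta_k(a)+w_k(a)\big),\qquad
b_k=\Lambda_k^{-1}\sum_sf_k(s)\psi_sc_{\pi_k}(s),
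\]
where $w_k$ satisfies the same conditions as in \eqref{eq:sa}. The vectors $b_k$ are bounded and do not depend on $a$. The proof of Lemma~\ref{lem:noise} therefore applies with $\Lambda=I$. The preceding proof then applies with $\kappa_s=1$ and with $c_{\pi_k}(s)-\psi_s^\top b_k$ in place of $c_{\pi_k}(s)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:negative}

\subsection{Building a realisable MDP on given features}\label{sec:build}

Choose at most two core states $s_j$, a vector $\zeta$, and vectors $\beta_j$ with $|\psi_x^\top\beta_j|\le\frac14$ for all $x\in\sset$. Every transition enters a core state or ends the episode. In a non-core state $x$, set $r(x,0)=0$ and $p(s_j|x,0)=\frac14$. Action 0 in the core states is specified in each construction. In every state, define action 1 by
\[
r(x,1)=r(x,0)+\psi_x^\top\zeta,\qquad p(s_j|x,1)=p(s_j|x,0)+\psi_x^\top\beta_j .
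\]
Other actions copy action 0. Then $q_\pi(x,1)-q_\pi(x,0)=\psi_x^\top z_\pi$, where
\begin{equation}\label{eq:target}
z_\pi=\zeta+\gamma\sum_j\beta_j\,v_\pi(s_j).
\end{equation}
So the MDP is realisable. A core state is \emph{absorbing} if both actions return to it with probability one. This is consistent with the definition of action 1 when its feature vector is orthogonal to every $\beta_j$.

The \emph{modes} of a vector are its non-zero projections onto the eigenspaces of $\Lambda$. We distinguish two cases.

\subsection{Some feature vector has at least three modes}\label{sec:three}

Let $\psi=\psi_s$ have modes $\psi^{(1)},\dots,\psi^{(n)}$ with eigenvalues $\kappa_1<\dots<\kappa_n$, where $n\ge3$. Put $x_j(z)=z^\top\psi^{(j)}$, so that the gap in $s$ is $y=\sum_jx_j$. Let $z^\perp$ be the component of $z$ orthogonal to all these modes. For a small $\delta>0$, choose $b$ in the span of the modes with
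\[
\big(x_1(b),\dots,x_n(b)\big)=(\delta,\,-1-\delta,\,1,\,0,\dots,0).
\]
With $\nu=\kappa_2-\kappa_1$, we have $\psi^\top b=0$ and $\psi^\top\Lambda b=\kappa_3-\kappa_2-\delta\nu>0$.

Make $s$ the only core state, absorbing, with $r(s,0)=0$. Take $\zeta=\psi/|\psi|^2$ and $\beta=\lambda b$, where $\lambda>0$ is small enough for Section~\ref{sec:build}. Then $v_\pi(s)=\pi(s)/(1-\gamma)$. Multiply $z$ by $\eps=(1-\gamma)/(\gamma\lambda)$, which tends to zero as $\gamma\to1$. The targets \eqref{eq:target} become
\[
\eps\zeta\quad\text{for }y<0,\qquad\eps\zeta+b\quad\text{for }y>0.
\]
Let $B=\{z:|x_j|<\delta/2\ \forall j,\ |z^\perp|<1\}$. Let $G$ be the set of points in $B\cap\{y=0\}$ at which the first field has $\dot y>0$. The second field has a larger $\dot y$, so these points are regular crossings. Also $0\in G$, because $\psi^\top\Lambda\zeta>0$. We show that $G$ is a trap.

Put $T_\delta=\nu^{-1}\log(6/\delta)$ and assume $|\eps|\le\delta e^{-\kappa_2T_\delta}$. Start in the closure of $B\cap\{y=0\}$ and follow the second field. Then $y(t)=\eps+\sum_jA_je^{-\kappa_jt}$, where $A_j=x_j(z(0)-b-\eps\zeta)$. For small $\delta$,
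\[
-A_1\in[\delta/3,2\delta],\quad A_2=1+O(\delta),\quad A_3=-1+O(\delta),\quad A_j=O(\delta)\ \ (j\ge4).
\]
With $h(t)=1-e^{-(\kappa_3-\kappa_2)t}$, this gives
\[
Y(t):=e^{\kappa_2t}y(t)=h(t)-|A_1|e^{\nu t}+O(\delta)\qquad\text{on }[0,T_\delta],
\]
and the derivative of the error term is also $O(\delta)$. We have $Y(0)=0$, $Y'>0$ on $[0,1]$, and $Y(T_\delta)\le-1+O(\delta)$. So $Y$ has a first positive zero $T\in(1,T_\delta)$.

At this zero, $|A_1|e^{\nu T}\ge h(1)/2$. Hence $e^{-\nu T}=O(\delta)$, and $T\to\infty$ uniformly as $\delta\to0$. It follows that
\[
Y'(T)\le h'(T)-\nu h(1)/2+O(\delta)<0 .
\]
The first field has a still smaller $\dot y$, so $z(T)$ is a regular crossing. Furthermore $|A_j|e^{-\kappa_jT}=O(\delta e^{-\kappa_1T})$ for every $j$. Therefore $x_j(z(T)-b)=o(\delta)$. The component $z^\perp$ has decayed as well, so $b-z(T)\in B$.

The reflection $z\mapsto b-z$ exchanges the two sides and the two targets, and replaces $\eps$ by $-\eps$. The estimates above hold for either sign of $\eps$. Applying them again brings the solution back to $G$. The crossing times are simple zeros, so the return point is a continuous function on the compact closure of $B\cap\{y=0\}$. Its image is a compact subset of $G$. Thus $G$ is a trap, and Lemma~\ref{lem:trap} applies with $z^\circ=0$.

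\subsection{Every feature vector has at most two modes}

\emph{Step 1. Choice of two states.}
Choose $s_1$ such that $\psi_{s_1}$ is not an eigenvector. Its two modes span the invariant plane $\Pi=\spn\{\psi_{s_1},\Lambda\psi_{s_1}\}$. Since $\dim L\ge3$, there is a non-eigenvector $\psi_{s_2}\notin\Pi$. Let $F=\spn\{\psi_{s_1},\psi_{s_2}\}$.

We have $\Lambda\psi_{s_1}\notin F$, since otherwise $F=\Pi$. We also have $\Lambda\psi_{s_2}\notin F$, since otherwise $F$ would be spanned by the modes of $\psi_{s_2}$, would be invariant, and would contain $\Lambda\psi_{s_1}$. So there is $b\perp F$ with $\psi_{s_i}^\top\Lambda b\ne0$ for $i=1,2$. Choose $u_i=\pm\psi_{s_i}$ such that
\begin{equation}\label{eq:signs}
u_1^\top\Lambda b>0>u_2^\top\Lambda b .
\end{equation}
Let $\kappa_i<\kappa_i'$ be the eigenvalues of the two modes of $u_i$. Since $u_i^\top b=0$,
\[
-u_i^\top e^{-\Lambda t}b=c_i\big(e^{-\kappa_it}-e^{-\kappa_i't}\big),\qquad c_1>0>c_2 .
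\]

\emph{Step 2. The MDP.}
Make $s_1$ and $s_2$ absorbing core states. In $s_i$, give reward one to action 1 if $u_i=\psi_{s_i}$, and to action 0 otherwise. The other action earns zero. Let $o_i\in\{0,1\}$ indicate that the rewarded action is chosen, so that $v_\pi(s_i)=o_i/(1-\gamma)$.

Choose $\zeta_0$ with $u_1^\top\zeta_0=u_2^\top\zeta_0=1$. For a small fixed $\lambda>0$ and $\eps=(1-\gamma)/(\gamma\lambda)$, take $\beta_1=\lambda b$, $\beta_2=-\lambda b$ and $\zeta=\zeta_0+2b/\eps$. Replace $z$ by $\eps z-2b$, which preserves the signs of $y_i=u_i^\top z$. Zero weights now correspond to $z=-2b$, and the targets are
\[
\eps\zeta_0+(o_1-o_2)b,\qquad o_i=\one\{y_i>0\}.
\]

\emph{Step 3. The trap.}
Fix a small $\delta>0$. Below, $o(1)$ refers to $\eps\to0$. Define
\[
G=\{|z+b|<\delta,\ y_1>0,\ y_2=0\},\qquad
J=\bigcup_{\tau=1,2}\{|z+\tau b|\le\delta,\ y_1\ge0,\ y_2=0\}.
\]
On $G$ the adjacent fields are $\Lambda b+O(\delta+\eps)$ and $2\Lambda b+O(\delta+\eps)$. By \eqref{eq:signs}, $G$ consists of regular crossings into the region $(o_1,o_2)=(1,0)$. At $-2b$, all four fields equal a positive multiple of $\Lambda b$ plus $O(\eps)$. So every solution from $-2b$ also enters this region immediately.

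Follow the field of $(1,0)$ from any point of $J$. Then
\[
y_i(t)=\eps+A_ie^{-\kappa_it}-B_ie^{-\kappa_i't},\qquad A_i,B_i=(1+\tau)c_i+O(\delta+\eps).
\]
Each derivative $\dot y_i$ changes sign exactly once. Thus $y_1$ rises and then falls towards $\eps$, so it stays positive. The gap $y_2$ falls and then rises towards $\eps$, so it has exactly one positive zero $T$, which is simple. For $t\ge1$ we have $y_2(t)\le\eps-ce^{-\kappa_2t}$ with a constant $c>0$. Hence $T\to\infty$ uniformly on $J$ as $\eps\to0$, and $z(T)=b+o(1)$.

Near $b$, the fields of $(1,1)$ and $(0,1)$ are $-\Lambda b+o(1)$ and $-2\Lambda b+o(1)$. By \eqref{eq:signs}, both increase $y_2$ and decrease $y_1$ at rates bounded away from zero. So the crossing at $T$ is regular. After a further time $o(1)$, the solution reaches a regular crossing with $y_1=0$, $y_2>0$ and $z=b+o(1)$.

This point lies in the set obtained from $G$ by exchanging the two indices and replacing $b$ by $-b$. The dynamics and \eqref{eq:signs} are unchanged by this exchange. Repeating the argument therefore returns the solution to $G$. The return point is a continuous function on the compact set $J$, which contains $G$ and $-2b$. Thus $G$ is a trap that is reached from zero weights, and Lemma~\ref{lem:trap} applies.

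In both cases, the trap is at an absorbing state whose two actions earn one and zero. Step 2 of Lemma~\ref{lem:trap} shows that both actions are chosen infinitely often. This proves the last claim of Theorem~\ref{thm:main}(b). \qed

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:aggregation}}\label{app:consequences}

\subsection{Proof of Corollary~\ref{cor}}

(a) If $\Lambda$ is a multiple of the identity, then $\dim L=0$. Otherwise let $E$ be an eigenspace. Every eigenvector lies in $E$ or $E^\perp$. By general position, these two proper subspaces together contain at most $d$ feature vectors. At least three others remain, and any three are linearly independent. So $\dim L\ge3$.

(b) The matrix with entries $\sqrt{f(s)f(s')}\,\psi_s^\top\psi_{s'}$ is non-negative and irreducible, and it has the same non-zero spectrum as $\Lambda$. By the Perron--Frobenius theorem, the largest eigenvalue of $\Lambda$ is simple and has an eigenvector $e$ with $\psi_s^\top e>0$ for all $s$. Any feature vector that is an eigenvector is therefore parallel to $e$, and so $L\ne\{0\}$. The invariant subspace $L$ is not orthogonal to $e$, so it contains $e$. Hence $L$ contains every feature vector and $\dim L=d$.

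(c) For each $s$, $\det(\psi_s,\Lambda\psi_s,\dots,\Lambda^{d-1}\psi_s)$ is a polynomial in the features. To see that it is not identically zero, take a diagonal matrix $D$ with distinct positive entries and an orthonormal basis $b_1,\dots,b_d$ in which $b_1$ has no zero entry. Give $d$ states $s_1=s,\dots,s_d$ the features $D^{1/2}b_i/\sqrt{f(s_i)}$, and set the others to zero. Then $\Lambda=D$, and the determinant is a non-zero multiple of a Vandermonde determinant. So for almost all features, every $\psi_s$ has $d$ modes and $\dim L=d$.

For almost all positive features, a single state $s$ has the largest coordinate sum. There is then a vector $w$ with $\psi_s^\top w=1$ and $0<\psi_x^\top w<1$ for $x\ne s$. Apply Section~\ref{sec:three} to this state, with $p(s|x,0)=\psi_x^\top w$ in place of $\frac14$ and with $\lambda$ small enough to keep all probabilities in $[0,1]$. The targets \eqref{eq:target} are unchanged. Now $q_\pi(x,0)=\gamma v_\pi(s)\psi_x^\top w$ is linear in the features, so the MDP is exactly realisable. \qed

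\subsection{A cycle with two modes and a slow state}

\begin{lemma}\label{lem:slow}
Suppose that $\psi_s$ has exactly two modes, with eigenvalues $\kappa_1<\kappa_2$, and that $\psi_{s'}$ is an eigenvector with eigenvalue $\kappa_0\le\kappa_1/3$. Then MCES cycles on some realisable MDP from some initial weights.
\end{lemma}

\begin{proof}
Let $\Pi$ be the plane spanned by the modes of $\psi_s$. It is orthogonal to $\psi_{s'}$. Choose $b\in\Pi$ with
\[
-\psi_s^\top e^{-\Lambda t}b=R(t):=e^{-\kappa_1t}-e^{-\kappa_2t}.
\]
Put $u=\psi_s/|\psi_s|^2$, $u'=\psi_{s'}/|\psi_{s'}|^2$ and $\Gamma=\gamma/(1-\gamma)$, with $\gamma\ge\frac12$. The core states are $s$ and $s'$. State $s$ is absorbing with $r(s,0)=0$. In $s'$, action 0 ends the episode with reward zero. For a small fixed $\lambda>0$, take
\[
\zeta=u-\tfrac12\Gamma\lambda u',\qquad\beta_s=\lambda u'+2\lambda^2b,\qquad\beta_{s'}=-\lambda b/\gamma .
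\]
Writing $o=\pi(s)$ and $o'=\pi(s')$, we obtain $v_\pi(s)=o/(1-\gamma)$ and $v_\pi(s')=\Gamma\lambda o'(o-\frac12)$. By \eqref{eq:target},
\[
z_\pi=u+\Gamma\lambda^2Wb+\Gamma\lambda(o-\tfrac12)u',\qquad W=2o-o'(o-\tfrac12).
\]
Multiply the component of $z$ in $\Pi$ by $\eps=1/(\Gamma\lambda^2)$, and its component along $u'$ by $1/(\Gamma\lambda)$. Let $y$ and $x$ be the rescaled gaps in $s$ and $s'$. The target in $\Pi$ is $\eps u+Wb$, and $\dot x=\kappa_0(o-\frac12-x)$. All other components decay to zero. For $(o,o')=(0,0),(1,0),(1,1),(0,1)$, the values of $W$ are $0,2,\frac32,\frac12$.

Let $z^\circ$ have $x=-\frac12$ and all other components zero. First put $\eps=0$ and leave $z^\circ$ with the field of $(1,0)$. Then $y=2R(t)>0$ until $x$ crosses zero at $t_1=\kappa_0^{-1}\log2$. Afterwards
\[
y=2R(t)-\tfrac12R(t-t_1).
\]
The coefficient of $e^{-\kappa_1t}$ is $2-\frac12e^{\kappa_1t_1}\le-2$, so this expression has a unique zero $t_2>t_1$, which is simple. The switch at $t_2$ subtracts $R(t-t_2)$ from $y$. The gap $x$ then returns to zero at some $t_3>t_2$, which subtracts a further $\frac12R(t-t_3)$. All three crossings are regular, $y<0$ after $t_2$, and $y\le-ce^{-\kappa_1t}$ for $t\ge t_3$, with $c>0$.

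Now let $\delta,\eps>0$ be small, and start with the field of $(1,0)$ anywhere in $J=\{|z-z^\circ|\le\delta,\ y=0\}$. The same three regular crossings occur. After the third, $x$ stays negative and
\[
y=\eps-Ae^{-\kappa_1t}+Be^{-\kappa_2t}\le\eps-\tfrac c2e^{-\kappa_1t}.
\]
This function starts negative, has at most one critical point, and tends to $\eps$ from below. It therefore has a simple upward zero, at a time that tends to infinity as $\eps\to0$. At that time $z=z^\circ+o(1)$.

Let $G$ be the set of points with $|z-z^\circ|<\delta$ and $y=0$ at which the field of $(0,0)$ has $\dot y>0$. The field of $(1,0)$ increases $\dot y$ by $2(\kappa_2-\kappa_1)$, so these points are regular crossings. We have mapped the compact set $J\supset G$ continuously into $G$. Thus $G$ is a trap. It contains $z^\circ$, and Lemma~\ref{lem:trap} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:aggregation}}

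Call a state \emph{mixed} if some feature vector is neither parallel nor orthogonal to its own. Since $\Lambda\psi_s=\sum_xf(x)(\psi_x^\top\psi_s)\psi_x$, the feature vector of an unmixed state is an eigenvector for every $f$. If no state is mixed, Theorem~\ref{thm:main}(a) gives reliability for every $f$.

Suppose that some state is mixed. For a mixed state $s$, the vectors $f\in\R^{\sset}$ for which $\Lambda\psi_s$ is parallel to $\psi_s$ form a proper linear subspace. Choose a positive distribution $f$ outside these finitely many subspaces. Then $L$ is the span of the mixed feature vectors, and $\dim L\ge2$. If $\dim L\ge3$, Theorem~\ref{thm:main}(b) applies.

If $\dim L=2$, each mixed feature vector has exactly two modes, because $L$ is invariant. Since $d\ge3$, there is an unmixed state $s'$. An unmixed feature vector cannot be parallel to a mixed one, so it is orthogonal to $L$. Multiply $f$ on all unmixed states by a small positive constant and renormalise. This rescales $\Lambda$ on $L$ by a scalar, and makes the eigenvalue of $\psi_{s'}$ arbitrarily small relative to the two eigenvalues on $L$. Lemma~\ref{lem:slow} then applies. \qed

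\end{document}
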